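# Beyond the Best Example: A Sharp PAC-Generative Bound for Offline Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In offline optimization, a learner sees $m$ random evaluations of an unknown objective and then proposes $N$ candidates. The aim is to beat the best example, yet the existing probably approximately correct (PAC) bound for re-weighted generative models is capped by a weighted average of the observed values. We determine how far beyond the best example one can go. Let $\Delta$ be the gap between the best and the $N$-th best observed values. For every smooth objective, concave or not and in any dimension, a rank-weighted diffusion model exceeds the best value by $(1/\sqrt2-\epsilon)\Delta$, up to an explicit remainder. It uses a score model of the data distribution, which must be smooth and satisfy a log-Sobolev inequality, and no model of the objective. No algorithm achieves a constant larger than $1/\sqrt2$. Without information on the data distribution beyond the examples, no algorithm achieves any positive constant.

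## 1 Introduction

Let $f:\mathbb R^d\to\mathbb R$ be an unknown objective to be maximized. An offline optimizer receives examples $(x_i,y_i)$, $i\in[m]$, where the $x_i$ are independent draws from a density $p$ and $y_i=f(x_i)$. It proposes $N$ candidates without further queries and is judged by the best of them (Trabucco et al., 2022). Write $y_{(1)}>y_{(2)}>\cdots$ for the sorted values. Since the optimizer can always return the best example, what matters is its gain over $y_{(1)}$.

Most methods optimize a learned surrogate of $f$. Zhang, Zhou, Shen and Liu (2024) argued for modeling a *distribution* instead: re-weight the examples by their values, fit a diffusion model, and sample. They proved a PAC lower bound on the expected value of a sample and used it to learn the weight function.

Their bound is a weighted average of the $y_i$ minus penalties. With weights normalized on the data, it never exceeds $y_{(1)}$. Three questions behind their approach are therefore left open. Can a generative model provably beat the best example without learning $f$? Which weight function is right? And is modeling the distribution necessary?

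We answer these questions for smooth objectives. Our generative model picks the $i$-th best example with probability proportional to $1/i$, adds a random amount of Gaussian noise, and denoises. Up to a remainder, the best of $N$ samples satisfies
$$
\max_{j\le N}f(x_j')\ \ge\ y_{(1)}+\Big(\frac1{\sqrt2}-\epsilon\Big)\Delta,\qquad \Delta:=y_{(1)}-y_{(N)} .
$$
The right-hand side is read off the data. The bound involves neither the dimension nor the complexity of a function class.

Two converse results complete the picture. First, $1/\sqrt2$ is optimal among *all* algorithms, including those based on surrogates. On the hard instances, only candidates derived from examples of rank about $N^{\sin^2(\pi/8)}\approx N^{0.146}$ can attain it, and perturbing the best example gives at most $1/2$. Second, the optimal constant drops to $0$ if the learner knows $p$ only through the examples.

Section 2 sets up the model and two lemmas, and Section 3 presents the main results. Sections 4 and 5 discuss the algorithm and two examples. Section 6 places the results among related work. The longer proofs are in Appendix A.

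## 2 Preliminaries

Throughout, $M=\log m$ and $L=\log N$.

### 2.1 Diffusion model

The *forward* process is $X_t=X_0+B_t$, $0\le t\le T$, where $X_0\sim p$ and $B$ is a Brownian motion. Let $p_t$ be the density of $X_t$ and let $s_t=\nabla\log p_t$. In reverse time $r=T-t$, the process solves (Anderson, 1982)
$$
dX=s_t(X)\,dr+d\bar B, \tag{1}
$$
where $\bar B$ is a Brownian motion for the reverse filtration $\mathcal G_t=\sigma(X_{t'}:t\le t'\le T)$. To *denoise from time $t$* is to run (1) from $t$ down to $0$, with a score model $\hat s$ in place of $s$.

We make the following assumptions, with $\Gamma\ge1$.

- **(A1)** $f$ is $K$-Lipschitz, $\nabla f$ is $\beta$-Lipschitz, and the law of $f(X_0)$ has no atoms.
- **(A2)** $p>0$, $\nabla\log p$ is $\Gamma$-Lipschitz, and $p$ satisfies the log-Sobolev inequality $\mathrm{Ent}_p(g^2)\le2\Gamma\,\mathbb E_p|\nabla g|^2$.
- **(A3)** $\hat s_t(x)$ is continuous, is $2\Gamma$-Lipschitz in $x$, and is fixed independently of the examples.

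The score error along a path is $\mathcal E_t=\int_0^t|\hat s_{t'}(X_{t'})-s_{t'}(X_{t'})|^2\,dt'$.

### 2.2 Rank-weighted generative model

For a parameter $0<\eta\le10^{-5}$, set
$$
T=\frac{8\Gamma L}{\eta M},\qquad \mathcal T=\{0\}\cup\{Te^{-\eta j}:j=0,1,\dots,\lfloor N^\eta\rfloor\},\qquad H_N=\sum_{i\le N}\frac1i. \tag{2}
$$
The generative model $\hat q$ picks a rank $i\le N$ with probability $1/(iH_N)$ and a time $t$ uniformly from $\mathcal T$. It adds $\mathcal N(0,tI)$ noise to the $i$-th best example and denoises from time $t$.

Let $n(y)=m\,\mathbb P(f(X_0)\ge y)$. The population version of the rank weights and the *weighted score-matching loss* are
$$
\tilde w(y)=\frac{m}{\log(1+N)}\cdot\frac{\mathbf 1\{n(y)\le N\}}{1+n(y)},\qquad \mathcal L=\mathbb E\big[\tilde w(f(X_0))\,\mathcal E_T\big].
$$
Note that $\mathbb E\,\tilde w(f(X_0))=1$.

### 2.3 Two lemmas on the diffusion process

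The first lemma says that a little noise hides membership in a rare set.

**Lemma 1.** *Assume (A2) and $T\le\Gamma$. Let $A$ be an event determined by $X_0$, with $\mathbb P(A)=\alpha>0$, and let $\pi_t=\mathbb P(A\mid X_t)$. Then $\mathbb E[\pi_T\mid A]\le\alpha^{T/(4\Gamma)}$.*

The second says that denoising reveals the value of a smooth function through nearly Gaussian increments.

**Lemma 2.** *Assume (A2), (A3) and $\Gamma T\le\kappa\le1/30$. Let $h$ be a nonconstant Lipschitz function whose gradient is $(\kappa/T)$-Lipschitz. Fix $S\in(0,T]$ and condition on $X_S=x$. Then there are numbers $\mu$ and $\bar e$, a continuous nondecreasing function $V$ with $V(0)=0<V(S)$, and random variables $(W_t)_{t\le S}$ with the following properties.*

*(i) $W_t\sim\mathcal N(0,V(t))$ is independent of $\mathcal G_t$, and $W_S-W_t\sim\mathcal N(0,V(S)-V(t))$ is $\mathcal G_t$-measurable.*

*(ii) For each $\ell>0$, with probability at least $1-6e^{-\ell}$,*
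$$
|h(X_0)-\mu-W_S|\le30\kappa\big(\ell+\sqrt{\ell V(S)}\big),\qquad \big|\sqrt{\mathcal E_S}-\bar e\big|\le17\kappa\sqrt\ell .
$$

*(iii) $V(t)\le4\|h\|_{\rm Lip}^2\,t$, and $V(t)/t^4$ is nonincreasing.*

The proofs are in Appendices A.1 and A.2.

## 3 Main Results

We begin with a distribution-dependent description of the upper tail of $f$. Let $t_{\min}$ be the least positive element of $\mathcal T$, and put
$$
z^2=\frac L\eta,\qquad \pi_*=e^{-z^2/2},\qquad \kappa=\frac{\eta^2}{60},\qquad \frac1\lambda=\frac{\beta T}\kappa+K\sqrt{t_{\min}},\qquad h=\lambda f. \tag{3}
$$

Fix a level $y$, and let $A=\{h(X_0)\ge y\}$ and $\pi_t=\mathbb P(A\mid X_t)$. Let $\Omega$ be the event that $\pi_T<\pi_*$ and that $\pi_t$ later reaches $\pi_*$ in reverse time. On $\Omega$, let $S$ be the first such time, and call $a=(S,X_S)$ the *ancestor* of the path. Write $\mathbb P_a$ for the law of the path continued from $a$, and $\nu$ for the law of $a$ given $\Omega$.

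By the strong Markov property, Lemma 2 applies under $\mathbb P_a$. Define the *temperature* $\theta$ of the ancestor and a variable $Z$ by
$$
\theta=\sqrt{V(S)}/z,\qquad Z=W_S/\theta-z^2\sim\mathcal N(-z^2,z^2).
$$

**Proposition 1.** *Assume (A1)–(A3), $\Gamma T\le\kappa$ and $0<\alpha:=\mathbb P(A)\le m^{-1/2}$. If $N$ is large in terms of $\eta$, the following hold.*

*(a) $\mathbb P_a(A)=\pi_*$, $\ \mathbb P(\Omega^c\mid A)\le\pi_*$ and $\mathbb P(\Omega)\ge\alpha/(2\pi_*)$. Given $A\cap\Omega$, the ancestor has law $\nu$.*

*(b) Outside an event $\mathcal B$ with $\mathbb P_a(\mathcal B)\le6\pi_*^4$,*
$$
|h(X_0)-y-\theta Z|\le6\eta L(1+\theta),\qquad \big|\sqrt{\mathcal E_S}-\bar e\big|\le\eta\sqrt L. \tag{4}
$$

*(c) Let $|b|\le2L$. If $y'\le y+\theta b-6\eta L(1+\theta)$ for all ancestors in a set $\mathcal A$, then*
$$
\mathbb P(h(X_0)\ge y')\ge\tfrac14\,\alpha\,\nu(\mathcal A)\,e^{-b}N^{-3\eta}.
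$$

*Proof.* (a) The reverse-time martingale $\pi_t$ is continuous and tends to $\mathbf 1_A$ as $t\to0$. Hence $A\cap\{\pi_T<\pi_*\}\subset\Omega$, and on $\Omega$ we have $S>0$ and $\pi_S=\pi_*$. Lemma 1 and (2) give $\mathbb E[\pi_T\mid A]\le\pi_*^2$, so $\mathbb P(\Omega^c\mid A)\le\pi_*$ by Markov's inequality. The other claims follow because $\mathbb P_a(A)=\pi_*$ for every ancestor.

(b) The standard Gaussian tail bounds give, for $|b|\le2L$,
$$
\pi_*e^{-b}N^{-3\eta}\le\mathbb P_a(Z\ge b)\le\pi_*e^{-b}. \tag{5}
$$
Let $\mathcal B$ be the exceptional event of Lemma 2(ii) with $\ell=2z^2$. Outside $\mathcal B$ the second bound in (4) holds, and so does
$$
|h(X_0)-\mu'-\theta Z|\le R,\qquad\text{where }\mu'=\mu+\theta z^2,\quad R=\eta L(1+\theta).
$$
If $y>\mu'+\theta\eta L+R$, then $A\subset\mathcal B\cup\{Z\ge\eta L\}$. If $y<\mu'-4\theta\eta L-R$, then $A\supset\{Z\ge-4\eta L\}\setminus\mathcal B$. By (5), either inclusion contradicts $\mathbb P_a(A)=\pi_*$. So $|y-\mu'|\le5R$, which gives (4).

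(c) For $a\in\mathcal A$, the event $\{Z\ge b\}\setminus\mathcal B$ implies $h(X_0)\ge y'$. By (5) it has probability at least $\frac12\pi_*e^{-b}N^{-3\eta}$. Multiply by $\mathbb P(\Omega)\nu(\mathcal A)$. ∎

The upper tail of $h$ thus behaves like a mixture of exponential tails with scales $\theta$. The same $\theta$ measures how much denoising moves the objective value. This link turns the observed gap $\Delta$ into a PAC lower bound.

**Theorem 1.** *Let $\epsilon,\delta\in(0,1/2)$, and let $\eta$ be a sufficiently small absolute multiple of $\epsilon$. There are $c,C>0$, depending only on $(\epsilon,\delta,\Gamma)$, such that the following holds. Assume (A1)–(A3), $C\le N\le m^c$ and $\mathcal L\le c$. Given the examples, draw $x_1',\dots,x_N'$ independently from $\hat q$. Then with probability at least $1-\delta$,*
$$
\max_{j\le N}f(x_j')\ \ge\ \underbrace{y_{(1)}}_{\text{best example}}+\underbrace{\Big(\frac1{\sqrt2}-\epsilon\Big)\Delta}_{\text{gain}}-\underbrace{\Big(C\beta\,\frac{\log^2N}{\log m}+\frac{Ke^{-N^c}}{\sqrt{\log m}}\Big)}_{\text{remainder}}. \tag{6}
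$$

The proof is in Appendix A.3. The following informal calculation shows where the constant comes from. Measure values in units of $\theta$, and spend the budget on the top $N^r$ examples, where $r\le1/2$. These lie about $rL$ below the best.

Choose the noise level so that denoising contributes variance $v$ to the value. The expected value after denoising then drops by $v$, and it also varies across the noised examples with variance $v$. The luckiest of the $N^r$ noised examples gains $\sqrt{2vrL}$. The luckiest of its $N^{1-r}$ denoised versions gains another $\sqrt{2v(1-r)L}$. Optimizing over $v$ leaves a net gain of $\psi(r)L$, where
$$
\psi(r)=\begin{cases}\frac12-r+\sqrt{r(1-r)},&0\le r\le\frac12,\\[2pt] 1-r,&\frac12\le r\le1.\end{cases}
$$
On the first branch, $\psi(\sin^2\phi)=\frac12(\cos2\phi+\sin2\phi)$. So $\psi$ has a unique maximum, equal to $1/\sqrt2$, at $r=\sin^2(\pi/8)$. The proof must also handle temperatures that vary between examples.

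The next theorem shows that this calculation limits every algorithm. In Theorems 2 and 3, we let $m,N\to\infty$ with $\log M=o(L)$ and $L=o(M)$, and we take $d=m^8$. An *algorithm* is any randomized map from the examples to $N$ points of $\mathbb R^d$. It may depend on the law of the instance.

**Theorem 2.** *Let $p=\mathcal N(0,I)$. There is a random objective $f$ such that, for every algorithm, the following hold with probability tending to one.*

*(i) Assumption (A1) holds with $K=m^2$ and $\beta=m^{-1/2}$, and $\Delta=(1+o(1))L/\sqrt{2M}$. In particular, the remainder in (6) is $o(\Delta)$.*

*(ii) For each candidate $x'$, let $i$ be the rank of the nearest example and define $r$ by $N^r=\min(i,N)$. Then*
$$
f(x')\le y_{(1)}+(\psi(r)+o(1))\Delta\le y_{(1)}+\Big(\frac1{\sqrt2}+o(1)\Big)\Delta .
$$

The last theorem shows that information about $p$ cannot be dispensed with.

**Theorem 3.** *There is a random pair $(p,f)$ such that, for every algorithm, the following hold with probability tending to one. Assumption (A2) holds with $\Gamma=2$, part (i) of Theorem 2 holds, and every candidate satisfies $f(x')\le y_{(1)}+o(\Delta)$.*

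By averaging, each algorithm is also limited in these ways on some deterministic instances. On the instances of Theorem 3, supplying the score of $p$ raises the optimal constant from $0$ to at least $1/\sqrt2$.

## 4 Algorithm

Sampling from $\hat q$ takes one run of the reverse process per candidate.

> **Algorithm 1: Sampling/Optimization**
>
> **Input:** the examples, a score model $\hat s$, and $N,\eta,\Gamma$.
>
> For $j=1,\dots,N$:
> 1. Draw $i\in[N]$ with probability proportional to $1/i$.
> 2. Draw $t$ uniformly from the set $\mathcal T$ in (2).
> 3. Add $\mathcal N(0,tI)$ noise to the $i$-th best example.
> 4. Denoise from time $t$ to obtain $x_j'$.
>
> **Output:** $x_1',\dots,x_N'$.

The algorithm uses the objective values only through their ranks, and it needs neither $K$ nor $\beta$. The weights $1/i$ give comparable budgets to all dyadic ranges of ranks. They therefore cover the critical rank $N^{\sin^2(\pi/8)}$ without tuning.

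Unlike the model of Zhang et al. (2024), $\hat s$ approximates the score of $p$ itself. The weight $\tilde w$ only specifies where it must be accurate. It can be pretrained on unlabeled designs: since $\tilde w\le m$, an unweighted loss $\mathbb E\,\mathcal E_T\le c/m$ suffices. For standard Gaussian designs, $\hat s_t(x)=-x/(1+t)$ is exact and no training is needed.

## 5 Examples

Both examples are analytical. They use the regime $\log M=o(L)$ and $L=o(\sqrt M)$.

### 5.1 A toy example

Let $p=\mathcal N(0,1)$ and $f(x)=\beta-\beta\sqrt{1+(x-\sqrt{2M})^2}$, whose maximum is $0$. The $N$-th best example lies at distance $(1+o(1))L/\sqrt{2M}$ from the maximizer, and the best one lies at distance $o(L/\sqrt M)$. Hence $\Delta=(1+o(1))\beta L^2/(4M)$, while no candidate can gain more than $o(\Delta)$. The order of the first remainder term in (6) therefore cannot be improved.

### 5.2 Gaussian objective values

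Let $f$ be any objective satisfying (A1) with $K$ and $\beta$ bounded and $f(X_0)\sim\mathcal N(0,1)$. Then $\Delta=(1+o(1))L/\sqrt{2M}$, and the right-hand side of (6) equals
$$
\sqrt{2\log\big(m\,N^{1/\sqrt2-\epsilon-o(1)}\big)} .
$$
So $m$ examples and $N$ candidates are worth about $mN^{1/\sqrt2}$ independent draws from $p$. Drawing the candidates from $p$ itself would be worth only $m+N$.

## 6 Concluding Remarks

**Beating the best example *vs.* competing with a target.** Kuba et al. (2024) ask when offline methods can beat the best example, and prove that they can when $f$ is a sum of learnable components. Other guarantees rely on a learnable reward (Yuan et al., 2023) or on a surrogate that is accurate along the optimizer's path (Qian et al., 2026). Lyu et al. (2026) bound a ranking error in terms of the shift between the data and near-optimal designs. Approximating the global optimum can require exponentially many examples even for convex problems (Balkanski and Singer, 2017). To our knowledge, (6) is the first dimension-free guarantee of a gain over the best example for general smooth objectives.

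**Distribution modeling *vs.* function modeling.** For the Gaussian field behind Theorem 2, the posterior mean exceeds $y_{(1)}$ by at most a negligible amount anywhere. Even the Bayes-optimal surrogate therefore predicts no improvement. By (11) below, a single sample from any generative model gains only $o(\Delta)$ with high probability. The gain comes from the spread of the candidates, which is why we bound the best sample and not the expected value.

**Denoising *vs.* mutation.** The ingredients of Algorithm 1 are known. Rank-based weights appear in Tripp et al. (2020), noising followed by denoising in Meng et al. (2022), and generative refinement for online optimization in Dufour et al. (2026). Progress proportional to $\log N$ is classical for evolution strategies on quadratic models (Beyer, 2001). Isomura (2021) derives a quadratic speedup from crossover on random polynomial costs. Our contribution is a guarantee for all smooth objectives, with the optimal constant and matching converses.

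**Earlier techniques.** Lemma 1 is the Rényi contraction argument of Vempala and Wibisono (2019) and Chen et al. (2022). Lemma 2 uses the Föllmer drift, as in Eldan and Lee (2018). That a small Hessian forces Gaussian behavior goes back to Chatterjee (2009); see also Kabluchko (2026). Our hard instance is a log-correlated landscape of the kind studied by Fyodorov and Bouchaud (2008), and Theorem 3 uses the planting method (Achlioptas and Coja-Oghlan, 2008).

**Limitations.** The constants in Theorem 1 are large, so it gives no numerical guarantee at a budget such as $N=128$. We assume noiseless values and exact simulation of the denoising process. The optimal gain when $N$ is comparable to $m$ remains open.

## References

- D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. *FOCS*, 2008.
- B. Anderson. Reverse-time diffusion equation models. *Stochastic Process. Appl.*, 1982.
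- D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- E. Balkanski and Y. Singer. The sample complexity of optimizing a convex function. *COLT*, 2017.
- H.-G. Beyer. *The Theory of Evolution Strategies*. Springer, 2001.
- S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields*, 2009.
- Y. Chen, S. Chewi, A. Salim and A. Wibisono. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.
- E. Dufour, O. Heinimann and P. Fua. Generative refinement for low-budget black-box optimization. arXiv:2607.00691, 2026.
- R. Eldan and J. Lee. Regularization under diffusion and anticoncentration of the information content. *Duke Math. J.*, 2018.
- Y. Fyodorov and J.-P. Bouchaud. Statistical mechanics of a single particle in a multiscale random potential: Parisi landscapes in finite-dimensional Euclidean spaces. *J. Phys. A*, 2008.
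- T. Isomura. Quadratic speedup of global search using a biased crossover of two good solutions. arXiv:2111.07680, 2021.
- Z. Kabluchko. Central limit theorems for conic intrinsic volumes and Wiener chaos analysis of convex cones. arXiv:2611.39126, 2026.
- J. Kuba, M. Uehara, P. Abbeel and S. Levine. Functional graphical models: Structure enables offline data-driven optimization. *AISTATS*, 2024.
- S.-H. Lyu et al. On the learnability of offline model-based optimization: A ranking perspective. arXiv:2603.04000, 2026.
- C. Meng et al. SDEdit: Guided image synthesis and editing with stochastic differential equations. *ICLR*, 2022.
- C. Qian, C.-G. Wang, R.-X. Tan and K. Xue. Rethinking learnability in offline data-driven optimization. arXiv:2609.01493, 2026.
- B. Trabucco, X. Geng, A. Kumar and S. Levine. Design-Bench: Benchmarks for data-driven offline model-based optimization. *ICML*, 2022.
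- A. Tripp, E. Daxberger and J. M. Hernández-Lobato. Sample-efficient optimization in the latent space of deep generative models via weighted retraining. *NeurIPS*, 2020.
- S. Vempala and A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices. *NeurIPS*, 2019.
- H. Yuan, K. Huang, C. Ni, M. Chen and M. Wang. Reward-directed conditional diffusion: Provable distribution estimation and reward improvement. arXiv:2307.07055, 2023.
- Q. Zhang, R. Zhou, Y. Shen and T. Liu. From function to distribution modeling: A PAC-generative approach to offline optimization. arXiv:2401.02019, 2024.

## Appendix A. Proof of Technical Results

The standard functional inequalities used below can be found in Bakry, Gentil and Ledoux (2014). We write $\varphi_t$ for the density of $\mathcal N(0,tI)$.

### A.1 Proof of Lemma 1

Let $g_t(x)=\mathbb P(A\mid X_t=x)/\alpha$ and $R(t)=\log\mathbb E_{p_t}g_t^2$. Then $\mathbb E_{p_t}g_t=1$ and $R(t)\le\log(1/\alpha)$. Both $p_t$ and $g_tp_t$ solve the heat equation, so integration by parts gives
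$$
\tfrac{d}{dt}\mathbb E_{p_t}g_t^2=-\mathbb E_{p_t}|\nabla g_t|^2 .
$$
The convolution $p_t$ has log-Sobolev constant at most $\Gamma+t$. Jensen's inequality gives $\mathrm{Ent}(g_t^2)\ge\mathbb Eg_t^2\,\log\mathbb Eg_t^2$. Hence $R'\le-R/(2(\Gamma+t))$, and
$$
R(T)\le(1+T/\Gamma)^{-1/2}\log(1/\alpha)\le\big(1-T/(4\Gamma)\big)\log(1/\alpha).
$$
Finally, $\mathbb E[\pi_T\mid A]=\alpha e^{R(T)}$. ∎

### A.2 Proof of Lemma 2

**Smoothness.** Suppose that $\nabla\phi$ is $\Lambda$-Lipschitz and $\Lambda t\le1/2$. The Hessian of $\log(e^\phi*\varphi_t)$ at $x$ is $\Sigma/t^2-I/t$, where $\Sigma$ is the covariance of the density proportional to $e^{\phi(x')-|x'-x|^2/2t}$. The Cramér–Rao and Brascamp–Lieb inequalities give
$$
(1/t+\Lambda)^{-1}I\preceq\Sigma\preceq(1/t-\Lambda)^{-1}I .
$$
So this Hessian has norm at most $2\Lambda$.

Let $q_t=(e^hp)*\varphi_t$, $F_t=\log(q_t/p_t)$ and $u_t=\nabla F_t$. It follows that $s_t$ is $2\Gamma$-Lipschitz and $\|\nabla^2\log q_t\|\le4\kappa/T$. Both $u_t$ and $e_t=\hat s_t-s_t$ are therefore $(6\kappa/T)$-Lipschitz.

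**Representation.** Since $p_t$ and $q_t$ solve the heat equation, Itô's formula along (1) gives
$$
dF=u\cdot d\bar B-\tfrac12|u|^2dr,\qquad du=-(\nabla^2\log q_t)\,u\,dr+(\nabla u)\,d\bar B. \tag{7}
$$
As $t\to0$, we have $F_t\to h$ and $u_t\to\nabla h$ locally uniformly.

By Lévy's characterization, $db=(u/|u|)\cdot d\bar B$ defines a scalar Brownian motion for the reverse filtration. Where $u=0$, we use a fixed unit vector. With all expectations conditional on $X_S=x$, set
$$
\bar u_t=\mathbb E|u_t(X_t)|,\qquad V(t)=\int_0^t\bar u^2,\qquad W_t=\int_{[0,t]}\bar u\,db,\qquad \mu=F_S(x)-\tfrac12V(S).
$$
The stochastic integral runs over the part of the reverse path from $t$ down to $0$. Its integrand is deterministic, which proves (i). If $V(S)=0$, then (7) would make $h$ constant, so $V(S)>0$.

**Concentration.** Put $D_t=|u_t(X_t)|-\bar u_t$. By (7),
$$
h(X_0)-\mu-W_S=\int_{[0,S]}D\,db-\int_0^S\bar uD-\frac12\int_0^SD^2. \tag{8}
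$$
For $t<S$, the conditional density of $X_t$ is proportional to $p_t(x')e^{-|x'-x|^2/2(S-t)}$. It is $1/(2T)$-strongly log-concave. Hence $D_t$ is sub-Gaussian with variance proxy $72\kappa^2/T$, and $\mathbb E\exp(TD_t^2/(288\kappa^2))\le2$.

Jensen's inequality in $t$ and Markov's inequality now give $\|D\|_{L^2[0,S]}\le17\kappa\sqrt\ell$, except with probability $2e^{-\ell}$. The exponential martingale inequality then bounds $|\int D\,db|$ by $17\sqrt2\,\kappa\ell$, except with a further probability $2e^{-\ell}$. On the remaining event, (8) is at most
$$
25\kappa\ell+17\kappa\sqrt{\ell V(S)}+145\kappa^2\ell
$$
in absolute value. This gives the first bound in (ii).

Let $\bar e$ be the $L^2[0,S]$ norm of $t\mapsto\mathbb E|e_t(X_t)|$. Applying the same $L^2$ estimate to $|e_t(X_t)|$ and using the triangle inequality gives the second bound, except with probability $2e^{-\ell}$.

**Regularity of $V$.** Take conditional expectations in the second equation of (7). For $t'<t$, this gives $\bar u_t\le\bar u_{t'}+\frac{4\kappa}T\int_{t'}^t\bar u$. By Grönwall's inequality, $\bar u_t\le2\bar u_{t'}$. Thus $\bar u_t\le2\|h\|_{\rm Lip}$ and $tV'(t)\le4V(t)$, which proves (iii). ∎

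### A.3 Proof of Theorem 1

Choose $c$ small enough that $\Gamma T\le\kappa$, $N^2\le\sqrt m$ and $3\mathcal L/\eta^2\le\delta/2$. The constants in $O(\cdot)$ are absolute. The term $o(1)$ and the phrase "with high probability" (w.h.p.) refer to $N\to\infty$ at fixed $\eta$, uniformly in everything else.

Let $\rho=\sin^2(\pi/8)$ and $\bar\rho=1-\rho$. We use the identities
$$
\sqrt{2\rho\bar\rho}=\tfrac12,\qquad(\sqrt2-1)\bar\rho+\tfrac12-\rho=\tfrac1{\sqrt2}.
$$

**Step 0: Reduction.** Write $h_{(i)}=\lambda y_{(i)}$ and
$$
y^*=h_{(1)}+\Big(\frac1{\sqrt2}-\epsilon\Big)(h_{(1)}-h_{(N)})-2L .
$$
By (2) and (3), $2L/\lambda$ is at most the remainder in (6), for suitable $c$ and $C$. So it suffices to find a candidate with $h\ge y^*$.

Attach an independent forward path to each example, and let $X^{(i)}$ be the path of the $i$-th best. Let $\hat P_t(x,\cdot)$ be the law obtained by denoising $x$ from time $t$. Define
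$$
\Pi(y)=\sum_{i\le N}\sum_{t\in\mathcal T}\frac{\hat P_t\big(X_t^{(i)},\{h\ge y\}\big)}{iH_N|\mathcal T|}.
$$
Then $\hat q(h\ge y^*)=\mathbb E[\Pi(y^*)\mid\text{examples}]$. By Jensen's inequality, the failure probability is at most $\mathbb E(1-\Pi(y^*))^N$.

Call a level $y$ *reached* if $\Pi(y)\ge N^{-1+\eta}$. It suffices to show that $y^*$ is reached with probability at least $1-\delta/2-o(1)$. The term $i=1$, $t=0$ shows that $h_{(1)}$ is always reached.

**Step 1: Temperatures and ranks.** Choose $Q(r)$ with $\mathbb P(h(X_0)\ge Q(r))=N^r/m$, and set
$$
y_+=Q(\eta),\qquad y_-=Q(1+\eta),\qquad\tau=(y_+-y_-)/L .
$$
Unless stated otherwise, $A$, $\Omega$, $\nu$ and ancestors refer to the level $y_+$. W.h.p., $h_{(N)}\ge y_-$ and $A$ contains between $1$ and $2N^\eta$ examples.

We claim that if $\tau\ge1$, then
$$
\nu\big(\theta\le(1-16\eta)\tau\big)\le4N^{-\eta},\qquad Q(r+17\eta)\le y_+-r\tau L\quad(0\le r\le\tfrac12). \tag{9}
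$$
The first bound is Proposition 1(c) with $y'=y_-$ and $b=-(1+4\eta)L$.

Suppose that the second bound fails, and consider the ancestors of the level $Q(r+17\eta)$. There are two cases.

- At least half of their mass has $\theta\ge\tau$. Then Proposition 1(c), with $y'=y_+$ and $b=(r+12\eta)L$, gives $N^\eta\ge N^{2\eta}/8$.
- At least half has $\theta<\tau$. Then $y'=y_-$ and $b=-(1-r-12\eta)L$ give $N^{1+\eta}\ge N^{1+2\eta}/8$.

Both conclusions are false for large $N$, which proves (9).

**Step 2: Candidates from one example.** Fix an ancestor with $\theta\ge1/2$, and choose $t^*<S$ with $V(t^*)=\theta^2\bar\rho L$. Lemma 2(iii) gives $t^*\ge(\lambda K)^{-2}\ge t_{\min}$. Let $t$ be the largest element of $\mathcal T$ not exceeding $t^*$. Then $t\ge e^{-\eta}t^*$, so Lemma 2(iii) also gives
$$
v:=V(t)/\theta^2\in[e^{-4\eta}\bar\rho L,\ \bar\rho L].
$$
Split $Z=U+U'$ with $U'=W_t/\theta$. Here $U\sim\mathcal N(-z^2,z^2-v)$ is $\mathcal G_t$-measurable, and $U'\sim\mathcal N(0,v)$ is independent of $\mathcal G_t$. The event $\mathcal B'=\{\mathbb P_a(\mathcal B\mid\mathcal G_t)>\pi_*\}$ satisfies $\mathbb P_a(\mathcal B')\le6\pi_*^3$.

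Call an ancestor *accurate* if $\bar e\le2\eta\sqrt L$.

*Claim. Let $r\le1/2$. Suppose that an example of rank at most $N^r$ has an accurate ancestor with $\theta\ge1/2$, and that its path is not in $\mathcal B'$. Then the level*
$$
y_++\theta\Big(U+L\sqrt{2\bar\rho(1-r)}-O(\eta L)\Big)
$$
*is reached.*

To prove the claim, let $\gamma=1-r-12\eta$. Freeze the path on $[t,T]$ and continue it afresh by the exact dynamics (1). The event $\{U'\ge\sqrt{2v\gamma L}\}\setminus\mathcal B$ has probability at least $2N^{-\gamma-\eta}$. On this event, (4) gives $\mathcal E_t\le9\eta^2L$ and
$$
h(X_0)\ge y':=y_++\theta\big(U+\sqrt{2v\gamma L}-18\eta L\big).
$$

Both drifts are Lipschitz, so Girsanov's theorem applies. The continuation driven by $\hat s$ has density $\exp(I-\mathcal E_t/2)$ with respect to the exact one, where $I=\int_{[0,t]}e\cdot d\bar B$. The exponential martingale inequality gives
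$$
\mathbb P\big(I<-6\eta L,\ \mathcal E_t\le9\eta^2L\big)\le N^{-2}.
$$
Hence $\hat P_t(X_t,\{h\ge y'\})\ge N^{-\gamma-8\eta}$. Since $H_N|\mathcal T|\le N^{2\eta}$, we obtain $\Pi(y')\ge N^{-1+2\eta}$. This proves the claim.

**Step 3: The examples in $A$.** Call a path in $A$ *typical* if it satisfies two conditions:

- it lies in $\Omega\setminus\mathcal B$ and has $Z\le2\eta L$;
- if $\theta\ge1/2$, it also avoids $\mathcal B'$ and has $U'\le v+L/25$.

When $\theta\ge1/2$, (4) gives $Z\ge-18\eta L$ on $A\setminus\mathcal B$. Also $\mathbb E_ae^Z=\pi_*$, and tilting by $e^Z$ shifts $U'$ by $v$. Therefore
$$
\mathbb P_a\big(Z\ge-18\eta L,\ U'>v+L/25\big)\le N^{18\eta}\,\mathbb E_a\big[e^Z;\,U'>v+L/25\big]\le\pi_*N^{18\eta-1/1250}.
$$
Together with (5) and Proposition 1(a), this gives $\mathbb P(\text{not typical}\mid A)=O(N^{-2\eta})$. The expected number of examples in $A$ is $N^\eta$, so w.h.p. all of them are typical.

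By (4), a typical example has
$$
h\le y_++8\eta L(1+\theta). \tag{10}
$$
If $\theta\ge1/2$, it also has $U\ge-(\bar\rho+0.04+18\eta)L$. Since $\sqrt{2\bar\rho}-\bar\rho-0.04>0.41$, the Claim with $r=2\eta$ shows that w.h.p.:

$(*)$ If an example in $A$ has an accurate ancestor with $\theta\ge1/2$, then $y_++0.4\,\theta L$ is reached.

We next control accuracy. By (4), a path outside $\mathcal B$ with an inaccurate ancestor has $\mathcal E_T\ge\eta^2L$. Write $n=n(f(X_0))$. With respect to $\mathbb P$, the law $\mathbb P(\cdot\mid A)$ has density $mN^{-\eta}$ on $A$, and the law of the best example's path has density $m(1-n/m)^{m-1}$. On $A$, both densities are at most
$$
2m/(1+n)\le3L\,\tilde w(f(X_0)).
$$
By Markov's inequality, both laws give the event $A\cap\{\mathcal E_T\ge\eta^2L\}$ probability at most $3\mathcal L/\eta^2\le\delta/2$. So the inaccurate ancestors have $\nu$-mass at most $\delta/2+o(1)$, and the best example has an accurate ancestor with probability at least $1-\delta/2-o(1)$.

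**Step 4: If $\tau\ge1$, then w.h.p. $y_++(1/\sqrt2-O(\eta))\tau L$ is reached.** By (9) and Step 3, the accurate ancestors with $\theta>(1-16\eta)\tau$ have $\nu$-mass at least $1/2$.

Suppose first that those among them with $\theta>2\tau$ have mass at least $1/4$. Each example independently lies in $A$ with such an ancestor with probability at least $N^\eta/(8m)$. W.h.p. some example does, and $(*)$ shows that $y_++0.8\,\tau L$ is reached.

Otherwise, the accurate ancestors with $(1-16\eta)\tau<\theta\le2\tau$ have mass at least $1/4$. For each of them, put
$$
\xi=\min(1,\tau/\theta),\qquad\sigma=\sqrt{\bar\rho}-\sqrt{2\rho\xi}>0,\qquad\zeta=\tfrac12(\bar\rho+\sigma^2)+3\eta\in(0,1),
$$
and consider the event
$$
\mathcal C=\big\{U\ge-\zeta L,\ U'\ge\sigma\sqrt{vL}\big\}\setminus(\mathcal B\cup\mathcal B').
$$
We have the identity
$$
\frac{(z^2-\zeta L)^2}{2(z^2-v)}=\frac{z^2}2-\zeta L+\frac v2+\frac{(v-\zeta L)^2}{2(z^2-v)},
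$$
whose last term is at most $\eta L$. The Gaussian tail bounds therefore give
$$
\mathbb P_a(U\ge-\zeta L)\ge\pi_*N^{\zeta-\bar\rho/2-2\eta},\qquad\mathbb P_a\big(U'\ge\sigma\sqrt{vL}\big)\ge N^{-\sigma^2/2-\eta}.
$$
The product of these two bounds is $\pi_*$, so $\mathbb P_a(\mathcal C)\ge\pi_*/2$. By Proposition 1(a), each example has such an ancestor and lies in $\mathcal C$ with probability at least $N^\eta/(16m)$. W.h.p. some example does.

This example satisfies
$$
Z\ge\big(-\zeta+\sigma\sqrt{\bar\rho}-O(\eta)\big)L=-\big(\rho\xi+O(\eta)\big)L .
$$
By (4), its value is at least $y_+-(\rho+O(\eta))\tau L$. By (9) and Markov's inequality, w.h.p. at most $N^{\rho+O(\eta)}$ examples lie above this deterministic level.

Now apply the Claim with $r=\rho+O(\eta)$. It shows that $y_++\theta L(\sqrt2\,\bar\rho-\zeta-O(\eta))$ is reached. Since $\xi\le1$,
$$
\sqrt2\,\bar\rho-\zeta+3\eta=(\sqrt2-1)\bar\rho+\tfrac12\sqrt\xi-\rho\xi\ \ge\ \xi/\sqrt2 .
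$$
Finally, $\theta\xi\ge(1-16\eta)\tau$ and $\theta\le2\tau$, which completes this step.

**Step 5: Conclusion.** Work on the intersection of the preceding events, which has probability at least $1-\delta/2-o(1)$. Let $\theta_1$ be the temperature of the best example's ancestor.

Suppose that $\theta_1>2\max(\tau,1)$. By (10) and $h_{(N)}\ge y_-$,
$$
y^*\le y_++\Big(\frac1{2\sqrt2}+O(\eta)\Big)\theta_1L<y_++0.4\,\theta_1L .
$$
So $y^*$ is reached by $(*)$.

Otherwise, (10) gives $h_{(1)}\le y_++24\eta L\max(\tau,1)$. If $\tau<1$, then $h_{(1)}-h_{(N)}\le2L$, so $y^*\le h_{(1)}$ and $y^*$ is reached. If $\tau\ge1$, then
$$
y^*\le y_++\big(1/\sqrt2-\epsilon+48\eta\big)\tau L .
$$
By Step 4, this level is reached once $\eta/\epsilon$ is a small enough absolute constant. ∎

### A.4 Proof of Theorem 2

In the remaining proofs, "w.h.p." refers to the limit in Theorems 2 and 3.

**The objective.** Let $J=\lceil M\rceil$ and $\omega_j=m^2e^j$ for $j\in[J]$. Let $g_1,\dots,g_J$ be independent smooth centered Gaussian fields with
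$$
\mathbb E\,g_j(x)g_j(x')=J^{-1}\exp\big(-\omega_j|x-x'|^2/d\big),
$$
and let $g=\sum_jg_j$. Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$. With $\chi(x)=\chi_0(|x|/\sqrt d)$, define
$$
f(x)=\chi(x)g(x)-(1-\chi(x))e^{-|x|^2/d}.
$$
Note that $f\le\max(g,0)$.

Let $\omega=\omega_J\le em^3$ and $k\in\{0,1,2\}$. Consider the process $(d/\omega)^{k/2}\partial_v^kg(x)$, indexed by $|x|\le3\sqrt d$ and $|v|=1$. It has variance $O(1)$ and canonical metric $O(\sqrt{\omega/d}\,|x-x'|+|v-v'|)$. By Dudley's entropy bound, the expected supremum of its absolute value is $O(\sqrt{dM})$. The product rule then gives
$$
\mathbb E\sup|\nabla f|=O(m^{3/2}\sqrt M),\qquad\mathbb E\sup\|\nabla^2f\|=O(\sqrt M/m).
$$
For almost every pair $(x,x')$ we have $\mathbb P(f(x)=f(x'))=0$. By Fubini's theorem, the law of $f(X_0)$ almost surely has no atoms. So (A1) holds w.h.p. with the stated constants.

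**Decoupling the examples.** Let $\mathcal D$ be the event that $|x_i|\le2\sqrt d$ and $|x_i-x_{i'}|\ge\sqrt d$ for all $i\ne i'$. It holds w.h.p. Condition on locations in $\mathcal D$, so that $y_i=g(x_i)$.

Any point is at distance at least $\sqrt d/2$ from every example but its nearest. At such distances, all correlations are at most $e^{-m^2/2}$. The array $\mathbf G=(g_j(x_i))$ is therefore within $o(1)$ in total variation of an array of independent $\mathcal N(0,1/J)$ variables. We replace its law by the latter and keep the conditional law of $g$ given $\mathbf G$.

The $y_i$ are now independent standard normal variables. Since $\log M=o(L)$ and $L=o(M)$, w.h.p. and uniformly in $i\le N$,
$$
y_{(i)}=\sqrt{2M}-\frac{\log i+o(L)}{\sqrt{2M}}.
$$
This completes part (i).

Index the examples by rank, and define
$$
R_{il}=\frac lJ\,y_i-\sum_{j>J-l}g_j(x_i),\qquad l\in[J].
$$
These variables are jointly Gaussian and centered, with variances at most $l/J$. They are independent of the observed values, and hence of the candidates. By a union bound, w.h.p.
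$$
R_{il}\le\sqrt{l/J}\,\sqrt{2\log(iM^3)}\qquad\text{for all }i\le N,\ l\le J .
$$

**One candidate.** Let $x$ be a candidate with nearest example $x_i$. Put
$$
k_j=\exp\big(-\omega_j|x-x_i|^2/d\big),\qquad u=\frac1J\sum_j(1-k_j).
$$
Condition on $\mathbf G$ and on the algorithm's randomness. Then $g(x)$ is Gaussian. On the event $\max|\mathbf G|\le m$, which holds w.h.p., its mean is within $1/m$ of $\sum_jk_jg_j(x_i)$. Its variance is at most
$$
\frac1J\sum_j(1-k_j^2)\le u':=\min(u+4/J,\ 2u).
$$
Here we used $\sum_jk_j(1-k_j)\le4$. This holds because $e^{-t}(1-e^{-t})\le\min(t,1/t)$ and the $\omega_j$ grow geometrically with ratio $e$.

The sequence $1-k_j$ is nondecreasing. Summation by parts therefore gives
$$
\sum_jk_jg_j(x_i)=(1-u)y_i+\sum_la_lR_{il},
$$
where $a_l\ge0$, $\sum_la_l\le1$ and $\sum_la_l\,l/J=u$. By Cauchy–Schwarz, $\sum_la_l\sqrt{l/J}\le\sqrt u$.

Let $G=(\sum_la_lR_{il})_+/\sqrt u$, and let $G'$ be the absolute standardized deviation of $g(x)$ from its conditional mean. Take both to be $0$ when $u=0$. Then
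$$
g(x)\le(1-u)y_i+\sqrt{u'}\,(G+G')+1/m. \tag{11}
$$

**All candidates.** Given the examples and the candidates, $G$ and $G'$ are bounded by the absolute values of two independent standard normal variables. Hence $\mathbb P(G^2+G'^2>2\ell)\le e^{-\ell}$. A union bound over the $N$ candidates, together with the bound on $R_{il}$, shows that w.h.p. every candidate satisfies
$$
G^2+G'^2\le(2+o(1))L,\qquad G^2\le(2r+o(1))L. \tag{12}
$$
For $i>N$ we have $r=1$, and the second inequality follows from the first.

Let $\bar y=y_{(\min(i,N))}$, which is positive and at least $y_i$. Maximizing (11) over $u$, with $u'\le u+4/J$, gives
$$
g(x)\le\bar y+\frac{4\bar y}J+\frac{(G+G')^2}{4\bar y}+\frac1m=y_{(1)}+\frac{-rL+\frac14(G+G')^2+o(L)}{\sqrt{2M}} .
$$
Under (12), $\frac14(G+G')^2\le(r+\psi(r)+o(1))L$. Since $f\le\max(g,0)$, part (ii) follows. ∎

### A.5 Proof of Theorem 3

Take $f$ from Appendix A.4, and let $p=e^{Mf}\varphi_1/\mathcal Z$, where $\mathcal Z$ is the normalizing constant. W.h.p. $M\beta\le1/2$, so $\frac12I\preceq-\nabla^2\log p\preceq\frac32I$. The Bakry–Émery criterion then gives (A2) with $\Gamma=2$.

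**Planting.** Define a second joint law $\mathbb P_1$ of the fields and the examples. Draw the $x_i$ independently from $\varphi_1$. Then draw the fields from their original law tilted by
$$
\exp\Big(M\sum_ig(x_i)-\tfrac12M^2\Sigma\Big),\qquad\Sigma=\mathrm{Var}\Big(\sum_ig(x_i)\Big).
$$
On $\mathcal D$ we have $M^2\Sigma=M^2m+o(1)$. There, the density of the true law with respect to $\mathbb P_1$ is
$$
(1+o(1))\big(e^{M^2/2}/\mathcal Z\big)^m .
$$

Now $\mathcal Z\le1+e^{M^2/2}Y$, where $Y=\int e^{Mg-M^2/2}\varphi_1$. Under the original law of $g$, we have $\mathbb EY=1$ and
$$
\mathrm{Var}\,Y=\mathbb E\,e^{M^2k(X,X')}-1\le e^{-2m^2}.
$$
Here $k$ is the covariance of $g$, and $X,X'$ are independent with density $\varphi_1$. The bound holds because $k\le1$ always, and $k(X,X')\le e^{-em^2}$ except with probability exponentially small in $d$.

Chebyshev's inequality gives $\mathbb P(Y>1+m^{-2})\le e^{-m^2}$. By Cauchy–Schwarz,
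$$
\mathbb P_1\big(\mathcal D,\ Y>1+m^{-2}\big)\le\exp\big(-m^2/2+M^2m\big)\to0 .
$$
So the density above is at least $1-o(1)$ with $\mathbb P_1$-probability tending to one. The two laws are therefore within $o(1)$ in total variation, and we may work under $\mathbb P_1$.

**The candidates.** The tilt depends only on $\mathbf G$, so it leaves the conditional law of $g$ given $\mathbf G$ unchanged. Up to $o(1)$ in total variation, the entries of $\mathbf G$ are now independent $\mathcal N(M/J,1/J)$ variables. This shifts every $y_i$ by $M$, and it changes neither $\Delta$ nor the $R_{il}$.

Thus (11) and (12) still hold, and w.h.p. $y_{(1)}\ge M$. Using $u'\le2u$ and $y_i\le y_{(1)}$ in (11), every candidate satisfies
$$
f(x)\le y_{(1)}+\frac{(G+G')^2}{2y_{(1)}}+\frac1m\le y_{(1)}+\frac{3L}M .
$$
Since $\Delta=(1+o(1))L/\sqrt{2M}$, the last term is $o(\Delta)$. ∎
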